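# Local Entropy Is Provably Hessian Regularization: A Dimension-Free Laplace Formula for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Local entropy and the Hessian are two standard measures of flatness, and both are used to meta-train optimizers that generalize. Yang et al. (2023) proposed that they are equivalent. For convex losses they gave a bound in one direction, with slack that grows with the number of parameters. We prove the equivalence in both directions, for every smooth convex loss and with no dependence on the dimension. The negative local entropy lies between two Moreau envelopes of the loss plus the log-determinant of a Gaussian-smoothed Hessian. The coefficient of the log-determinant can be taken arbitrarily close to the 1/2 of Laplace's formula. The two sides differ by a rescaling that is logarithmic in the smoothness constant, and this logarithm is necessary.

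The same method shows that every convex set of Gaussian measure $e^{-k}$ contains most of a Gaussian of variance $c/\log(e+k)$ on an affine subspace of codimension at most $7k$. This is optimal, and it improves the logarithmic factor in the small-ball theorem of Li and Linde to its sharp value. For learning to optimize (L2O), it follows that Hessian regularization certifies the test loss as well as any PAC-Bayes posterior with an isotropic Gaussian prior, up to a logarithmic factor in the complexity term.

## 1 Introduction

When many parameter vectors fit the training data, the optimizer decides which one is returned, and so it affects the test loss. *Learning to optimize* replaces a hand-designed update rule by a trained one (Andrychowicz et al., 2016). Yang et al. (2023) asked how to train such an **optimizer** so that the model it produces, the **optimizee**, performs well on unseen data. They penalized sharpness during meta-training, using either the **Hessian** or the **local entropy** of Chaudhari et al. (2017).

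Their theory rests on the view that these two regularizers measure the same thing. For a quadratic loss this is Laplace's formula: local entropy is determined by the Moreau envelope of the loss and the log-determinant of the Hessian. For general convex losses, their Theorem 1 bounds the spectral norm of the Hessian by a function of local entropy. It has no converse, and its slack tends to infinity with the dimension.

The difficulty is geometric. Local entropy is a volume, and it can be carried by a region that has exponentially small Gaussian measure and is far from ellipsoidal. A Hessian describes only an ellipsoid. Standard comparisons between convex bodies and ellipsoids lose at least a constant factor per dimension, which is too much for an overparameterized model. This paper shows that for convex losses the dimension need not be paid for at all.

### 1.1 Main Contributions

We begin with the relation between the two measures.

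- The first contribution is a two-sided Laplace formula for all smooth convex losses (Theorem 1). It needs no strong convexity, symmetry, third-derivative bound or low-temperature limit. The Hessian is averaged over a Gaussian perturbation, and the scale changes by a logarithmic factor. Section 5 shows that neither can be omitted.

- The second contribution is a structure theorem for convex basins that needs no smoothness (Theorem 2). After at most $7k$ directions are frozen, a basin of Gaussian measure $e^{-k}$ tolerates isotropic noise of variance $c/\log(e+k)$. This gives an optimal bound on the finite-rank approximation of a Gaussian process in terms of its small-ball probability (Corollary 1).

We then return to L2O.

- The third contribution is a test-loss guarantee for Hessian-regularized L2O that competes with every posterior distribution, including the Gibbs posterior behind local entropy (Theorem 3). The guarantee is reached by solving a convex program whose stochastic gradients use one loss gradient each, with no Langevin loop.

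## 2 Related Work

**Flatness and Generalization.** Dziugaite and Roy (2017) optimized PAC-Bayes bounds over Gaussian posteriors, and Dziugaite and Roy (2018) related local entropy to the bound for the Gibbs posterior. Hessians enter the bounds of Clerico et al. (2025) along the training path, and those of Hodgkinson et al. (2023) in a low-temperature limit. Wang and Yang (2026) analyze Gibbs posteriors through singular learning theory. Schliserman et al. (2025) show that flat minima can overfit even for convex losses. Our guarantee accordingly keeps a norm term.

**Gaussian Approximation.** The smoothed Hessian used below solves the covariance equation of Gaussian variational inference (Opper and Archambeau, 2009), which is a convex problem for convex losses (Challis and Barber, 2013). Alquier et al. (2016) show for specific models that Gaussian posteriors match the rates of Gibbs posteriors. Spokoiny (2023) and Katsevich and Rigollet (2024) obtain accurate Gaussian approximations when the loss is nearly quadratic relative to its dimension or effective dimension. Our comparison is coarser in that regime, but it holds for every smooth convex loss.

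**Convex Geometry.** Our main tool is stochastic localization (Eldan, 2013). Eldan and Lehec (2014) used it to compare log-concave and Gaussian vectors. Bizeul and Klartag (2025) proved the reverse comparison, up to a power of $\log p$ in dimension $p$, by bounding the covariance process from below. That strategy is the closest precursor of our Lemma 4. Preprints of Paouris and Pathak (2026) and Bizeul (2026), cited here from memory, reach the optimal factor $\sqrt{\log p}$ in mean-width estimates.

Our choice of coordinates adapts the maximal Gaussian position of Bobkov (2011), using moment matching for Rényi divergences (Minka, 2005). Lemma 3 uses a Poincaré-deficit argument of the kind found in Courtade and Fathi (2020). The new step is a localization estimate in which relative entropy replaces the dimension.

## 3 Local Entropy and the Hessian

Let $L:\mathbb R^p\to\mathbb R$ be a loss and let $g\sim\mathcal N(0,I)$. For a temperature $\lambda>0$ and a scope $\gamma>0$, the normalized **negative local entropy** is

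$$\Phi_{\lambda,\gamma}(x)=-\lambda\log\mathbb E\exp\big(-L(x+\sqrt{\lambda/\gamma}\,g)/\lambda\big).\tag{1}$$

In the notation of Yang et al., $\Phi_{1,\gamma}(x)=-G(x;\gamma)+\frac p2\log(2\pi/\gamma)$.

The **smoothed Hessian** $H_{\lambda,\gamma}(\theta)$ is the positive semidefinite solution of

$$H=\mathbb E\,\nabla^2L\big(\theta+\sqrt\lambda\,(\gamma I+H)^{-1/2}g\big).\tag{2}$$

It exists and is unique for smooth convex $L$ (Lemma 1). The perturbation in (2) is small in sharp directions and large in flat ones. Write

$$R_{\lambda,\gamma}(\theta)=\log\det\big(I+H_{\lambda,\gamma}(\theta)/\gamma\big),\qquad \operatorname{env}_\gamma[f](x)=\inf_\theta\Big\{f(\theta)+\frac\gamma2\|\theta-x\|^2\Big\}.$$

For a quadratic loss, Laplace's formula reads $\Phi_{\lambda,\gamma}=\operatorname{env}_\gamma[L+\frac\lambda2R_{\lambda,\gamma}]$. Our main theorem extends it to all smooth convex losses.

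**Theorem 1 (Equivalence of local entropy and the Hessian).** *Let $L$ be convex with a $\beta$-Lipschitz gradient. For $\varepsilon\in(0,\frac12]$, put*

$$\Lambda=2\cdot10^5\,\varepsilon^{-4}\log\Big(e+\frac{2\beta}{\varepsilon\gamma}\Big).$$

*Then, in every dimension and at every point,*

$$\operatorname{env}_\gamma\Big[L+\frac{(1-\varepsilon)\lambda}{2}R_{\lambda,\Lambda\gamma}\Big]\ \le\ \Phi_{\lambda,\gamma}\ \le\ \operatorname{env}_\gamma\Big[L+\frac\lambda2R_{\lambda,\gamma/4}\Big],\tag{3}$$

$$\Phi_{\lambda,\gamma}\ \le\ \operatorname{env}_\gamma\big[L+\lambda R_{\lambda,\gamma}\big]\ \le\ \Phi_{\Lambda\lambda,\gamma}.\tag{4}$$

The hard inequalities are the two that contain $\Lambda$. By (4), Hessian regularization of strength $\lambda$ lies between entropy regularization of strengths $\lambda$ and $\Lambda\lambda$. The proof places the optimal value of Gaussian variational inference in the same interval.

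The theorem controls the whole spectrum. Suppose $L\ge0$, take $\varepsilon=\frac12$, and let $\Phi=\Phi_{\lambda,\gamma}(x)$. The proof gives a point $\theta$ with $\|\theta-x\|^2\le2\Phi/\gamma$ and $R_{\lambda,\Lambda\gamma}(\theta)\le4\Phi/\lambda$. Hence at most $6\Phi/\lambda$ eigenvalues of $H_{\lambda,\Lambda\gamma}(\theta)$ exceed $\Lambda\gamma$, and the others sum to at most $6\Lambda\gamma\Phi/\lambda$.

The next result has no smoothness parameter. After rescaling, it applies to any convex low-loss region of any loss.

**Theorem 2 (Structure of convex basins).** *Let $K\subset\mathbb R^p$ be closed and convex with $\mathbb P(g\in K)\ge e^{-k}$. There are a point $m\in K$ with $\|m\|\le2\sqrt k$ and a subspace $E$ of codimension at most $7k$ such that, for all $\eta\in(0,1)$,*

$$\mathbb P(m+\sigma P_Eg\in K)\ge1-\eta\qquad\text{whenever}\qquad\sigma^2\le\frac{c}{\log(e+k/\eta)}.$$

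*Here $P_E$ is the orthogonal projection onto $E$, and $c>0$ is universal.*

Since $p$ does not appear, the theorem passes to infinite dimensions. Let $X$ be a centered Gaussian vector in a separable Banach space. Define $\ell_n(X)$ as the infimum of $(\mathbb E\|\sum_{j\ge n}g_jx_j\|^2)^{1/2}$ over all representations $X\overset d=\sum_{j\ge1}g_jx_j$ with independent standard Gaussians $g_j$.

**Corollary 1 (Small balls and finite-rank approximation).** *If $\mathbb P(\|X\|\le r)\ge e^{-k}$, then $\ell_n(X)\le Cr\sqrt{\log(e+k)}$ for every $n>7k$, where $C$ is universal.*

Suppose that $-\log\mathbb P(\|X\|\le r)\lesssim r^{-1/a}\log^{b/a}(1/r)$ as $r\to0$, with $a>0$. For general Banach spaces, Li and Linde (1999) deduced $\ell_n(X)\lesssim n^{-a}\log^{b+1}n$. Corollary 1 gives $n^{-a}\log^{b+1/2}n$, and it uses the small-ball probability at only one radius. The new exponent is optimal: Brownian motion in $C[0,1]$ has $a=\frac12$, $b=0$ and $\ell_n\asymp\sqrt{\log n/n}$ (Kühn and Linde, 2002).

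The proofs have three steps. First, we choose coordinates in which a tempered Gibbs measure is both strongly log-concave and well conditioned. Second, we run stochastic localization and track how far the covariance falls below its Gaussian value. The expected number of directions that collapse is bounded by an exponentially small multiple of the relative entropy, so a Gaussian fits inside the measure. Third, convexity turns this Gaussian into a bound on the Hessian.

## 4 Learning to Generalize in L2O

### 4.1 Preliminary

A task supplies $N$ independent samples $\xi_i$ and a loss $l(\theta;\xi)$ that is nonnegative and convex in $\theta$, with a $\beta$-Lipschitz gradient. Its training loss and clipped test loss are

$$\hat L(\theta)=\frac1N\sum_{i=1}^Nl(\theta;\xi_i),\qquad L_{ts}(\theta)=\mathbb E_\xi\min\{l(\theta;\xi),1\}.$$

For the base-two logistic loss, $L_{ts}$ bounds the classification error. An optimizer with parameter $\phi$ runs for $T$ steps and returns $\theta^T(\phi)$. In this section $H$, $R$ and $\Phi$ are computed from $\hat L$, and $\Lambda$ is taken at $\varepsilon=\frac12$.

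### 4.2 L2O Training via the Hessian Regularizer

We score the final iterate by

$$J(\theta)=\hat L(\theta)+\lambda R_{\lambda,\gamma}(\theta)+\frac\gamma2\|\theta\|^2,$$

and associate with it the Gaussian $Q_\theta=\mathcal N\big(\theta,\lambda(\gamma I+H_{\lambda,\gamma}(\theta))^{-1}\big)$.

For a symmetric matrix $S\succ0$, let

$$\psi(S)=\tfrac12\operatorname{tr}(S^2-I)-\log\det S=\mathrm{KL}\big(\mathcal N(0,S^2)\,\|\,\mathcal N(0,I)\big).$$

Lemma 1 shows that $J$ is at most

$$\tilde J(\theta)=\inf_{S\succ0}\Big\{\mathbb E\hat L\big(\theta+2\sqrt{\lambda/\gamma}\,Sg\big)+2\lambda\psi(S)\Big\}+\frac\gamma2\|\theta\|^2.$$

This program is strongly convex jointly in $(\theta,S)$, and one evaluation of $\nabla\hat L$ gives an unbiased gradient for it. We write $\operatorname{gap}(\theta)=\tilde J(\theta)-\inf\tilde J$ for its optimization error.

### 4.3 Generalization Guarantee for Regularized L2O

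**Theorem 3 (Test loss of Hessian-regularized L2O).** *On any task, with probability at least $1-\delta$, every $\theta$ satisfies*

$$\tfrac12L_{ts}(\theta)\le\mathbb E_{Q_\theta}L_{ts}\le\Big(1+\frac1{\lambda N}\Big)\Big(J(\theta)+\lambda\log\frac1\delta\Big).\tag{5}$$

*For every sample, every $\theta$ and every distribution $\rho$,*

$$J(\theta)-\operatorname{gap}(\theta)\le\Phi_{\Lambda\lambda,\gamma}(0)\le\mathbb E_\rho\hat L+\Lambda\lambda\,\mathrm{KL}\Big(\rho\,\Big\|\,\mathcal N\big(0,\tfrac{\Lambda\lambda}{\gamma}I\big)\Big).\tag{6}$$

Inequality (5) is a standard PAC-Bayes argument (Catoni, 2007). The new part is (6). It says that the Hessian certificate competes with every posterior, with no inflation of that posterior's training loss and only a factor $\Lambda$ on its complexity term.

**Corollary 2 (Meta-training).** *Let $\hat\phi$ minimize the average of $\min\{J(\theta^T(\phi)),1\}$ over $M$ independent, identically distributed tasks, among a finite class $\mathcal A$ of optimizers. With probability at least $1-\delta$, the expectation of $\mathbb E_{Q_{\theta^T(\hat\phi)}}L_{ts}$ on a new task from the same distribution is at most*

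$$\Big(1+\frac1{\lambda N}\Big)\Big(\mathbb E\,\Phi_{\Lambda\lambda,\gamma}(0)+\min_{\phi\in\mathcal A}\mathbb E\operatorname{gap}(\theta^T(\phi))+\lambda+\sqrt{\frac{2\log(2|\mathcal A|/\delta)}{M}}\Big).$$

Thus meta-training with the Hessian inherits the guarantee of local entropy. The bound of Yang et al. requires $N\gtrsim p\log p$ and contains distances between the training and testing solutions. Neither appears here. The settings differ, however: their result bounds excess risk and assumes convexity only near the solution.

## 5 Examples and Tightness

**The log-determinant is needed.** Quadratic losses satisfy Laplace's formula exactly, so neither the spectral norm nor the trace can replace the log-determinant. Letting their curvature tend to infinity shows that the coefficient $\frac12$ in (3) is optimal on both sides.

**Smoothing is needed.** Consider

$$L(\theta)=\frac\kappa2\sum_{i=1}^p(|\theta_i|-a)_+^2.\tag{7}$$

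Both $L$ and $\nabla^2L$ vanish at the origin, while $\Phi_{1,1}(0)$ is a positive multiple of $p$. The upper bound in (3) therefore fails for the pointwise Hessian.

**The logarithms are needed.** The same example gives the following.

**Theorem 4 (Tightness).** *Let $\kappa\ge2$, $\Lambda\ge1$ and $c\in(0,1]$.*

1. *If $\operatorname{env}_1[L+cR_{1,\Lambda}]\le\Phi_{1,1}$ for all convex $L$ with a $\kappa$-Lipschitz gradient, then $\Lambda\ge\log\kappa/(6\log(4/c))$.*
2. *If $\operatorname{env}_1[L+R_{1,1}]\le\Phi_{\Lambda,1}$ for all such $L$, then $\Lambda\log(4\Lambda)\ge\frac14\log(\kappa/2)$.*
3. *In Theorem 2 with $\eta=\frac14$, the order $1/\log k$ of the variance is optimal, even if $7k$ is replaced by any constant multiple of $k$.*

For fixed $\varepsilon$, the order of $\Lambda$ is therefore optimal in (3), and optimal up to an iterated logarithm in (4).

## 6 Conclusion

For smooth convex losses, local entropy and the smoothed Hessian determine each other up to a logarithmic change of scale, in every dimension. This justifies using the Hessian in place of local entropy in L2O and in PAC-Bayes certificates. We have not optimized the numerical constants, and we make no claim about general nonconvex losses or about dimension-free iteration counts.

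## References

- Alquier, Ridgway and Chopin (2016). On the properties of variational approximations of Gibbs posteriors. *JMLR*.
- Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- Andrychowicz et al. (2016). Learning to learn by gradient descent by gradient descent. *NeurIPS*.
- Bizeul (2026). Optimal $MM^*$ bounds for convex bodies. Preprint.
- Bizeul and Klartag (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint.
- Bobkov (2011). On Milman's ellipsoids and M-position of convex bodies. *Contemp. Math.*
- Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Challis and Barber (2013). Gaussian Kullback–Leibler approximate inference. *JMLR*.
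- Chaudhari et al. (2017). Entropy-SGD: biasing gradient descent into wide valleys. *ICLR*.
- Clerico, Farghly, Deligiannidis, Guedj and Doucet (2025). Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*.
- Courtade and Fathi (2020). Stability of the Bakry–Émery theorem on $\mathbb R^n$. *J. Funct. Anal.*
- Dziugaite and Roy (2017). Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*.
- Dziugaite and Roy (2018). Entropy-SGD optimizes the prior of a PAC-Bayes bound. *ICML*.
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Eldan and Lehec (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *GAFA Seminar Notes*.
- Hodgkinson, van der Heide, Salomone, Roosta and Mahoney (2023). A PAC-Bayesian perspective on the interpolating information criterion. arXiv:2311.07013.
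- Katsevich and Rigollet (2024). On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*
- Klartag and Lehec (2025). Isoperimetric inequalities in high-dimensional convex sets. *Bull. AMS*.
- Kühn and Linde (2002). Optimal series representation of fractional Brownian sheets. *Bernoulli*.
- Li and Linde (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.*
- Minka (2005). Divergence measures and message passing. Microsoft Research technical report.
- Opper and Archambeau (2009). The variational Gaussian approximation revisited. *Neural Comput.*
- Paouris and Pathak (2026). Optimal mean width and metric entropy estimates for convex bodies. Preprint.
- Schliserman, Vansover-Hager and Koren (2025). Flat minima and generalization: insights from stochastic convex optimization. arXiv:2511.03548.
- Spokoiny (2023). Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. *SIAM/ASA J. Uncertain. Quantif.*
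- Wang and Yang (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.
- Yang, Chen, Zhu, He, Tao, Liang and Wang (2023). Learning to generalize provably in learning to optimize. *AISTATS*.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Assumptions and Standard Facts

Throughout this section, $L$ is convex with a $\beta$-Lipschitz gradient. Its Hessian exists almost everywhere and lies between $0$ and $\beta I$, and Gaussian integration by parts applies to $\nabla L$.

A random vector is *strongly log-concave* if its density is $e^{-\|y\|^2/2}$ times a log-concave function. We use five standard facts.

**(F1) Poincaré inequality** (Brascamp and Lieb, 1976). If $Y$ is strongly log-concave, then $\operatorname{Var}f(Y)\le\mathbb E\|\nabla f(Y)\|^2$ for smooth $f$. In particular, $\operatorname{Cov}Y\preceq I$.

**(F2) Gibbs variational principle.** We have $-\log\mathbb E_\pi e^{-f}\le\mathbb E_\rho f+\mathrm{KL}(\rho\|\pi)$, with equality for $\rho\propto e^{-f}\pi$.

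**(F3) Maximum entropy.** If $\pi$ is Gaussian, replacing $\rho$ by the Gaussian with the same mean and covariance does not increase $\mathrm{KL}(\rho\|\pi)$.

**(F4) Stochastic localization** (Eldan, 2013; see Klartag and Lehec, 2025). Let $Y$ have a log-concave law $\nu$, and let $\omega_t=tY+W_t$ for an independent Brownian motion $W$. Given $(\omega_s)_{s\le t}$, the law of $Y$ is

$$\nu_t(dy)\propto e^{\langle\omega_t,y\rangle-t\|y\|^2/2}\,\nu(dy).$$

For a Brownian motion $\widetilde W$ in the filtration of $\omega$, its mean $a_t$ and covariance $A_t$ satisfy

$$da_t=A_t\,d\widetilde W_t,\qquad dA_t=\sum_i\mathbb E_{\nu_t}\big[(y-a_t)_i(y-a_t)(y-a_t)^\top\big]\,d\widetilde W_{t,i}-A_t^2\,dt.$$

**(F5) Anderson's inequality** (Anderson, 1955). If $K$ is symmetric and convex and $Z$ is a centered Gaussian, then $\mathbb P(m+Z\in K)\le\mathbb P(Z\in K)$. Consequently, decreasing the covariance of $Z$ in the semidefinite order cannot decrease $\mathbb P(Z\in K)$.

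### A.2 Proof of Supporting Lemmas

The first lemma relates the smoothed Hessian to Gaussian perturbations.

**Lemma 1.** *Fix $\theta,\lambda,\gamma$. For symmetric $S$, let*

$$F(S)=\lambda^{-1}\,\mathbb E\big[L(\theta+\sqrt{\lambda/\gamma}\,Sg)-L(\theta)\big].$$

*Equation (2) has a unique solution $H\succeq0$. With $S_*=(I+H/\gamma)^{-1/2}$ and $R=R_{\lambda,\gamma}(\theta)$,*

- *(i) $F(S_*)+\psi(S_*)\le R$;*
- *(ii) $F(S_*/2)+\psi(S_*)\le R/2$;*
- *(iii) $R\le F(2S)+2\psi(S)$ for every $S\succ0$.*

*Proof.* The function $F$ is convex and nonnegative, and $F(0)=0$. For $S\succ0$, let $\bar H=\mathbb E\nabla^2L(\theta+\sqrt{\lambda/\gamma}\,Sg)$. Integration by parts gives $\nabla F(S)=(\bar HS+S\bar H)/(2\gamma)$. Also $\nabla\psi(S)=S-S^{-1}$.

Hence $S$ is stationary for $F+\psi$ exactly when $XS+SX=0$ for $X=\bar H/\gamma+I-S^{-2}$. Since $S\succ0$, this means $X=0$. Stationary points therefore correspond bijectively to solutions of (2). The function $F+\psi$ is strictly convex and has compact sublevel sets in $\{S\succ0\}$, so it has exactly one stationary point.

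Put $\Gamma=\nabla F(S_*)=-\nabla\psi(S_*)$ and $d=\langle\Gamma,S_*\rangle=\operatorname{tr}(I-S_*^2)$. Then $\psi(S_*)=(R-d)/2$, so $d\le R$. Convexity gives $F(S_*)\le d$ and $F(S_*/2)\le d/2$, which prove (i) and (ii).

The tangent inequalities at $S_*$, together with $F(S_*)\ge0$, give

$$F(2S)\ge2\langle\Gamma,S\rangle-d,\qquad\psi(S)\ge\tfrac12(R+d)-\langle\Gamma,S\rangle.$$

Adding twice the second inequality to the first proves (iii). ∎

The second lemma chooses the coordinates.

**Lemma 2.** *Let $V:\mathbb R^p\to[0,\infty]$ be convex and lower semicontinuous, with $\Delta=-\log\mathbb Ee^{-V(g)}<\infty$. For $\alpha\in(0,\frac12]$, there are a vector $m$, a matrix $0\prec S\preceq I$ and a centered strongly log-concave vector $Y$ such that*

$$\operatorname{Cov}Y\succeq\alpha I,\qquad\mathrm{KL}(Y\|g)\le\Delta,\qquad\mathbb EV(m+SY)+\tfrac12\|m\|^2+\psi(S)\le\frac\Delta{1-\alpha}.$$

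*Proof.* Let $q_0$ be the standard Gaussian density. For a Gaussian density $q$ with mean $m$ and covariance $\Sigma\succ0$, set

$$\mathcal I(q)=\int q^\alpha(q_0e^{-V})^{1-\alpha},\qquad b(q)=\int q^\alpha q_0^{1-\alpha}.$$

Since $V\ge0$, we have $\mathcal I\le b\le1$ and $\mathcal I(q_0)\ge e^{-\Delta}$. If $\sigma_i^2$ are the eigenvalues of $\Sigma$, then

$$-\log b(q)=\frac{\alpha(1-\alpha)}2m^\top\big(\alpha I+(1-\alpha)\Sigma\big)^{-1}m+\frac12\sum_i\log\frac{\alpha+(1-\alpha)\sigma_i^2}{\sigma_i^{2(1-\alpha)}}.$$

Each logarithm is nonnegative and diverges as $\sigma_i$ tends to $0$ or $\infty$. Thus $\{b\ge e^{-\Delta}\}$ is compact, and the smooth function $\mathcal I$ has a maximizer $q$ with $\mathcal I(q)\ge e^{-\Delta}$.

Let $X$ have density $\nu=q^\alpha(q_0e^{-V})^{1-\alpha}/\mathcal I(q)$. Setting the derivatives of $\log\mathcal I$ in $m$ and $\Sigma^{-1}$ to zero gives $\mathbb EX=m$ and $\operatorname{Cov}X=\Sigma$.

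The probability density $\tilde q=q^\alpha q_0^{1-\alpha}/b(q)$ is Gaussian with covariance

$$S^2=\big(\alpha\Sigma^{-1}+(1-\alpha)I\big)^{-1}.$$

Hence $Y=S^{-1}(X-m)$ is centered and strongly log-concave, with covariance $\alpha I+(1-\alpha)\Sigma\succeq\alpha I$. By (F1), $\Sigma\preceq I$. It follows that $\Sigma\preceq S^2\preceq I$.

Next,

$$\mathrm{KL}(\nu\|\tilde q)=\log b(q)-(1-\alpha)\mathbb EV(X)-\log\mathcal I(q)\le\Delta.$$

The map $x\mapsto S^{-1}(x-m)$ sends $\tilde q$ to $\mathcal N(w,I)$ for some $w$. Since $Y$ is centered, the left side equals $\mathrm{KL}(Y\|g)+\|w\|^2/2$. This proves the second claim.

Finally,

$$\alpha\,\mathrm{KL}(\nu\|q)+(1-\alpha)\big[\mathrm{KL}(\nu\|q_0)+\mathbb EV(X)\big]=-\log\mathcal I(q)\le\Delta.$$

By (F3), $\mathrm{KL}(\nu\|q_0)\ge\frac12\|m\|^2+\psi(\Sigma^{1/2})$. Moreover $\psi(\Sigma^{1/2})\ge\psi(S)$, because $\frac12(u^2-1)-\log u$ decreases on $(0,1]$. This proves the third claim. ∎

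The third lemma shows that third moments are small in directions where the variance is nearly maximal.

**Lemma 3.** *Let $Y$ be centered and strongly log-concave. Put $B=I-\operatorname{Cov}Y$ and $C_i=\mathbb E[Y_iYY^\top]$. Then $\sum_iC_i^2\preceq4B$.*

*Proof.* By (F1), the bilinear form

$$\mathcal D(f,h)=\mathbb E\langle\nabla f(Y),\nabla h(Y)\rangle-\operatorname{Cov}(f(Y),h(Y))$$

is positive semidefinite. Fix a vector $u$. Let $Q=\mathbb E[\langle u,Y\rangle YY^\top]$, $f(y)=\langle u,y\rangle$ and $h(y)=y^\top Qy$. Since $\mathbb EY=0$,

$$\mathcal D(f,f)=u^\top Bu,\qquad\mathcal D(f,h)=-\|Q\|_F^2,\qquad\mathcal D(h,h)\le4\mathbb E\|QY\|^2\le4\|Q\|_F^2.$$

The Cauchy–Schwarz inequality gives $\|Q\|_F^2\le4u^\top Bu$. To finish, note that $\|Q\|_F^2=\sum_i\|C_iu\|^2$. ∎

The fourth lemma is the main estimate.

**Lemma 4 (Dimension-free Gaussian comparison).** *Let $Y$ be centered and strongly log-concave, with $\operatorname{Cov}Y\succeq\alpha I$ for some $\alpha\in(0,\frac12]$ and with $\mathrm{KL}(Y\|g)\le D$. Let $n\ge2$ be an integer and put $s=\alpha^3/(144n)$. Every convex $f$ with a $\kappa$-Lipschitz gradient satisfies*

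$$\mathbb Ef(\sqrt s\,g)\le\mathbb Ef(Y)+\kappa De^{-\alpha n/4}.$$

*Proof.* Run the process in (F4). Under $\nu_t$, the vector $\sqrt{1+t}\,(y-a_t)$ is centered and strongly log-concave. Hence the deficit

$$B_t=I-(1+t)A_t$$

satisfies $0\preceq B_t\preceq I$. Write $u_j(t)=\mathbb E\operatorname{tr}B_t^j$.

*Step 1: entropy bounds the second moment.* If $Y$ were standard Gaussian, its conditional law given $\omega_t$ would be $\pi_t=\mathcal N(\omega_t/(1+t),I/(1+t))$. The joint laws of $(Y,\omega_t)$ in the actual and the Gaussian model have relative entropy $\mathrm{KL}(Y\|g)$. The chain rule therefore gives $\mathbb E\,\mathrm{KL}(\nu_t\|\pi_t)\le D$. By (F3),

$$\mathrm{KL}(\nu_t\|\pi_t)\ge\tfrac12\big(-\operatorname{tr}B_t-\log\det(I-B_t)\big)\ge\tfrac14\operatorname{tr}B_t^2.$$

Thus $u_2(t)\le4D$ for all $t\ge0$. Since $B_0\preceq(1-\alpha)I$, we also have $u_j(0)\le4D(1-\alpha)^{j-2}$ for $j\ge2$.

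*Step 2: higher moments.* By (F4),

$$dB_t=-\frac1{\sqrt{1+t}}\sum_iC_{t,i}\,d\widetilde W_{t,i}-A_tB_t\,dt,$$

where the $C_{t,i}$ are the third-moment matrices of $\sqrt{1+t}\,(y-a_t)$ under $\nu_t$. Lemma 3 gives $\sum_iC_{t,i}^2\preceq4B_t$. In particular, all coefficients are bounded.

For $j\ge3$, Itô's formula shows that the drift of $\operatorname{tr}B_t^j$ is

$$-j\operatorname{tr}(A_tB_t^j)+\frac j{2(1+t)}\sum_i\sum_{l=0}^{j-2}\operatorname{tr}\big(B_t^lC_{t,i}B_t^{j-2-l}C_{t,i}\big).$$

The first term is nonpositive. In an eigenbasis of $B_t$, the weighted arithmetic–geometric mean inequality bounds each trace in the double sum by $\operatorname{tr}(B_t^{j-2}C_{t,i}^2)$. The drift is therefore at most $2j(j-1)\operatorname{tr}B_t^{j-1}$, and

$$u_j(t)\le u_j(0)+2j(j-1)\int_0^tu_{j-1}(v)\,dv.$$

We claim that

$$u_j(t)\le4D(1-\alpha+4nt)^{j-2}\qquad(2\le j\le n).\tag{8}$$

Step 1 is the case $j=2$. The induction step follows by integrating the bound for $j-1$, because $2j(j-1)\le4n(j-2)$ for $3\le j\le n$.

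*Step 3: few directions collapse.* Let $\tau=\alpha/(16n)$. Let $\Pi_t$ project onto the eigenvectors of $B_t$ whose eigenvalues exceed $1-\alpha/2$. For $t\le\tau$, (8) gives

$$\mathbb E\operatorname{tr}\Pi_t\le\frac{4D(1-3\alpha/4)^{n-2}}{(1-\alpha/2)^n}\le11De^{-\alpha n/4}.\tag{9}$$

Here we used $1-3\alpha/4\ge5/8$ and $1-3\alpha/4\le(1-\alpha/2)(1-\alpha/4)$. On the kernel of $\Pi_t$, the eigenvalues of $A_t$ are at least $\alpha/(2(1+\tau))\ge\alpha/3$.

*Step 4: adding noise in the collapsed directions.* Take an independent Brownian motion $W'$, and set

$$e_t=\frac\alpha3\int_0^t\Pi_v\,dW'_v,\qquad Z_t=a_t+e_t.$$

The martingale $Z$ starts at $0$. For $t\le\tau$, its covariation rate is $A_t^2+\frac{\alpha^2}9\Pi_t\succeq\frac{\alpha^2}9I$.

The function $h(t,z)=\mathbb Ef(z+\frac\alpha3\sqrt{\tau-t}\,g)$ is convex in $z$. For $t<\tau$ it solves $\partial_th+\frac{\alpha^2}{18}\operatorname{tr}\nabla^2h=0$. By Itô's formula, $h(t,Z_t)$ has nonnegative drift. Its stochastic integral is a true martingale, because $\nabla h$ grows at most linearly and the coefficients of $Z$ are bounded. Letting $t\uparrow\tau$ and using $\alpha^2\tau/9=s$, we obtain

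$$\mathbb Ef(\sqrt s\,g)\le\mathbb Ef(a_\tau+e_\tau).$$

Given the path of $\omega$, the vector $e_\tau$ is centered. Smoothness therefore bounds the right side by $\mathbb Ef(a_\tau)+\frac\kappa2\mathbb E\|e_\tau\|^2$. Jensen's inequality gives $\mathbb Ef(a_\tau)\le\mathbb Ef(Y)$. By (9), $\mathbb E\|e_\tau\|^2\le11sDe^{-\alpha n/4}$, and $11s\le1$. ∎

The last lemma combines Lemmas 2 and 4.

**Lemma 5.** *With $\varepsilon$ and $\Lambda$ as in Theorem 1, for every $x$ there are $\theta$ and $S\succ0$ such that*

$$\mathbb EL\Big(\theta+2\sqrt{\tfrac\lambda{\Lambda\gamma}}\,Sg\Big)+\frac\gamma2\|\theta-x\|^2+(1-\varepsilon)\lambda\psi(S)\le\Phi_{\lambda,\gamma}(x).\tag{10}$$

*Proof.* Put $r=\sqrt{\lambda/\gamma}$ and $\kappa=\beta/\gamma$. Let $z$ minimize $U=L+\frac\gamma2\|\cdot-x\|^2$, and define

$$V(u)=\lambda^{-1}\big[L(z+ru)-L(z)-r\langle\nabla L(z),u\rangle\big].$$

This function is convex and nonnegative, vanishes at $0$, and has a $\kappa$-Lipschitz gradient. Since $\nabla U(z)=0$,

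$$U(z+ru)=U(z)+\lambda\big(V(u)+\tfrac12\|u\|^2\big).$$

Hence $\Phi_{\lambda,\gamma}(x)=U(z)+\lambda\Delta$, where $\Delta=-\log\mathbb Ee^{-V(g)}$.

Apply Lemma 2 with $\alpha=\varepsilon/2$. Then apply Lemma 4 to $f(y)=V(m+Sy)$ with

$$n=\Big\lceil\frac4\alpha\log\Big(e+\frac\kappa\alpha\Big)\Big\rceil\le\frac9\varepsilon\log\Big(e+\frac{2\kappa}\varepsilon\Big).$$

The gradient of $f$ is $\kappa$-Lipschitz because $S\preceq I$, and $\kappa e^{-\alpha n/4}\le\alpha$. Therefore

$$\mathbb EV(m+\sqrt s\,Sg)+\tfrac12\|m\|^2+\psi(S)\le\Big(\frac1{1-\alpha}+\alpha\Big)\Delta\le\frac\Delta{1-\varepsilon}.$$

Multiply by $t=1-\varepsilon$. Since $V(tu)\le tV(u)$ and $t^2\le t$,

$$\mathbb EV(tm+t\sqrt s\,Sg)+\tfrac12\|tm\|^2+t\psi(S)\le\Delta.\tag{11}$$

We have $16/s=18432\,n/\varepsilon^3\le\Lambda$, so $2/\sqrt\Lambda\le t\sqrt s$. The function $\sigma\mapsto\mathbb EV(tm+\sigma Sg)$ is even and convex, hence nondecreasing for $\sigma\ge0$. We may thus replace $t\sqrt s$ by $2/\sqrt\Lambda$ in (11).

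Take $\theta=z+rtm$. The left side of (10) equals $U(z)$ plus $\lambda$ times the left side of the modified inequality (11). It is therefore at most $U(z)+\lambda\Delta$. ∎

### A.3 Proof of Theorem 1

Fix $x$, and put $r=\sqrt{\lambda/\gamma}$. Applying (F2) to $\pi=\mathcal N(x,r^2I)$ and $\rho=\mathcal N(\theta,r^2S^2)$ gives, for all $\theta$ and $S\succ0$,

$$\Phi_{\lambda,\gamma}(x)\le\mathbb EL(\theta+rSg)+\frac\gamma2\|\theta-x\|^2+\lambda\psi(S).$$

Lemma 1(i) with parameters $(\lambda,\gamma)$ now gives the left inequality of (4). Lemma 1(ii) with parameters $(\lambda,\gamma/4)$ gives the right inequality of (3).

For the left inequality of (3), take $\theta$ and $S$ from Lemma 5. Lemma 1(iii) with parameters $(\lambda,\Lambda\gamma)$ gives

$$\lambda R_{\lambda,\Lambda\gamma}(\theta)\le\Big[\mathbb EL\big(\theta+2rSg/\sqrt\Lambda\big)-L(\theta)\Big]+2\lambda\psi(S).$$

The bracket is nonnegative. Multiply by $(1-\varepsilon)/2$, add $L(\theta)+\frac\gamma2\|\theta-x\|^2$, and apply (10).

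For the right inequality of (4), apply Lemma 5 at temperature $\Lambda\lambda$. This is allowed because $\Lambda$ does not depend on the temperature. Since $(1-\varepsilon)\Lambda\ge2$, we obtain $\theta$ and $S$ with

$$\mathbb EL(\theta+2rSg)+2\lambda\psi(S)+\frac\gamma2\|\theta-x\|^2\le\Phi_{\Lambda\lambda,\gamma}(x).\tag{12}$$

By Lemma 1(iii), the first two terms sum to at least $L(\theta)+\lambda R_{\lambda,\gamma}(\theta)$. ∎

## B Proof of Theorem 2 and Corollary 1

### B.1 Proof of Theorem 2

Apply Lemma 2 with $\alpha=\frac12$ to the function that is $0$ on $K$ and $\infty$ elsewhere. This gives $\frac12\|m\|^2+\psi(S)\le2k$. It also gives $Y\in K':=S^{-1}(K-m)$ almost surely, so $m\in K$.

Let $E$ be spanned by the eigenvectors of $S$ with eigenvalue at least $\frac12$. Every other eigenvalue contributes at least $\log2-\frac38>\frac27$ to $\psi(S)$. Hence $E$ has codimension at most $7k$.

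We next show that $K'$ contains a ball. For a unit vector $u$, let $\zeta=\langle u,Y\rangle$ and $v=\mathbb E\zeta^2\ge\frac12$. By (F1), $\mathbb E\zeta^4\le v^2+4v\le9v^2$. Hölder's inequality then gives $\mathbb E|\zeta|\ge\sqrt v/3$. Since $\zeta$ is centered,

$$\sup_{y\in K'}\langle u,y\rangle\ge\mathbb E\zeta_+\ge\frac{\sqrt v}6>\frac19.$$

Thus the closed convex set $K'$ contains the centered ball of radius $\frac19$.

Apply Lemma 4 to $f=\frac12\operatorname{dist}(\cdot,K')^2$, which is convex with a $1$-Lipschitz gradient. Take $n=\lceil8\log(e+324k/\eta)\rceil$, so that $s=1/(1152n)$. Since $f(Y)=0$, Markov's inequality gives

$$\mathbb P\big(\operatorname{dist}(\sqrt s\,g,K')>\tfrac19\big)\le162ke^{-n/8}\le\eta/2.$$

Outside this event, $\sqrt s\,g\in K'+K'=2K'$. Applying this to both $g$ and $-g$ shows that $\frac{\sqrt s}2Sg$ lies in the symmetric convex set $(K-m)\cap(m-K)$ with probability at least $1-\eta$.

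If $\sigma^2\le s/16$, then $\sigma^2P_E\preceq sS^2/4$. By (F5), the same probability bound holds for $\sigma P_Eg$. ∎

### B.2 Proof of Corollary 1

Write $X\overset d=\sum_jg_jx_j$, where the series converges in $L^2$. Choose $p$ so that the terms after the $p$-th have a sum of $L^2$ norm at most $r$. Define

$$\Psi(w)=\sum_{j\le p}w_jx_j,\qquad K=\{w\in\mathbb R^p:\|\Psi(w)\|\le r\}.$$

Conditioning on the tail of the series and using Anderson's inequality gives $\mathbb P(g\in K)\ge e^{-k}$.

By Theorem 2 with $\eta=\frac14$ and (F5), we have $\|\Psi(P_Eg)\|\le C'r\sqrt{\log(e+k)}$ with probability at least $\frac34$. By Fernique's theorem, the $L^2$ norm of a Gaussian seminorm is at most a universal multiple of its $\frac34$-quantile.

Rewrite the first $p$ terms of the series in an orthonormal basis that begins with a basis of $E^\perp$. Deleting those initial terms, of which there are at most $n-1$, leaves $\Psi(P_Eg)$ plus the tail. Deleting further terms does not increase the $L^2$ norm, by Jensen's inequality. ∎

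## C Proof of Theorem 3 and Corollary 2

### C.1 Proof of Theorem 3

Let $\eta=1/(\lambda N)$ and $\bar l=\min\{l,1\}$. For a fixed parameter $w$, convexity of the exponential gives

$$\mathbb E_\xi e^{-\eta l(w;\xi)}\le\mathbb E_\xi e^{-\eta\bar l(w;\xi)}\le1-(1-e^{-\eta})L_{ts}(w)\le\exp\Big(-\frac\eta{1+\eta}L_{ts}(w)\Big).$$

Put $\pi=\mathcal N(0,\lambda I/\gamma)$. By independence of the samples, the variable

$$\Xi=\mathbb E_{w\sim\pi}\exp\Big(\frac1\lambda\Big[\frac{L_{ts}(w)}{1+\eta}-\hat L(w)\Big]\Big)$$

has expectation at most $1$. By (F2) and Lemma 1(i), every $\theta$ satisfies

$$\frac{\mathbb E_{Q_\theta}L_{ts}}{1+\eta}\le\mathbb E_{Q_\theta}\hat L+\lambda\,\mathrm{KL}(Q_\theta\|\pi)+\lambda\log\Xi\le J(\theta)+\lambda\log\Xi.\tag{13}$$

Markov's inequality proves the right inequality of (5).

By convexity, $l(\theta;\xi)\le\max\{l(\theta+v;\xi),l(\theta-v;\xi)\}$ for every $v$. Hence $\bar l(\theta;\xi)\le\bar l(\theta+v;\xi)+\bar l(\theta-v;\xi)$. Since $Q_\theta$ is symmetric about $\theta$, averaging proves the left inequality of (5).

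Lemma 1(iii) gives $J\le\tilde J$, and (12) at $x=0$ gives $\inf\tilde J\le\Phi_{\Lambda\lambda,\gamma}(0)$. Together they prove the first inequality of (6). The second is (F2). ∎

### C.2 Proof of Corollary 2

Let $\bar J(\phi)=\min\{J(\theta^T(\phi)),1\}\in[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$\mathbb E\bar J(\hat\phi)\le\min_{\phi\in\mathcal A}\mathbb E\bar J(\phi)+\sqrt{2\log(2|\mathcal A|/\delta)/M},$$

where the expectations are over a new task and its sample.

Since $L_{ts}\le1$, (13) bounds the test loss of $Q_{\theta^T(\hat\phi)}$ by $(1+\eta)(\bar J(\hat\phi)+\lambda\log_+\Xi)$. Also $\mathbb E\log_+\Xi\le\mathbb E\Xi\le1$. Bounding $\mathbb E\bar J(\phi)$ by (6) completes the proof. ∎

## D Proof of Theorem 4

Take the loss (7). We use the bounds $\frac12e^{-t^2}\le\mathbb P(|g_1|>t)\le e^{-t^2/2}$, valid for $t\ge0$. Restricting the expectation in (1) to the region where $L=0$ gives

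$$\Phi_{\lambda,1}(0)\le2\lambda p\,e^{-a^2/(2\lambda)}\qquad\text{if }e^{-a^2/(2\lambda)}\le\tfrac12.\tag{14}$$

By uniqueness in Lemma 1, $H_{1,\gamma}(\theta)$ is diagonal, and each entry solves the one-dimensional version of (2). By (F5), an entry $h$ satisfies

$$h=\kappa\,\mathbb P\big(|\theta_i+g_1/\sqrt{\gamma+h}|>a\big)\ge\frac\kappa2e^{-a^2(\gamma+h)}.$$

If $\kappa\ge2\gamma e^{2a^2\gamma}$, this rules out $h<\gamma$. Therefore

$$R_{1,\gamma}(\theta)\ge p\log2\ \text{ for all }\theta\qquad\text{if }\kappa\ge2\gamma e^{2a^2\gamma}.\tag{15}$$

**Part 1.** Take $a^2=2\log(4/c)$. By (14), $\Phi_{1,1}(0)\le cp/2<cp\log2$. The condition in (15) must then fail at $\gamma=\Lambda$. Hence $\kappa<2\Lambda e^{2a^2\Lambda}\le e^{3a^2\Lambda}$, which is the claim.

**Part 2.** Take $a^2=2\Lambda\log(4\Lambda)$. By (14), $\Phi_{\Lambda,1}(0)\le p/2<p\log2$. The condition in (15) must then fail at $\gamma=1$. Hence $\kappa<2e^{2a^2}$, which is the claim.

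**Part 3.** Suppose that codimension $Ak$ is allowed, for a constant $A\ge1$. Choose $a$ with $\mathbb P(|g_1|\le a)=e^{-1/(2A)}$, and let $K=[-a,a]^p$. Then $k=p/(2A)$, so any admissible subspace $E$ has dimension at least $p/2$.

Put $v_i=P_Ee_i$. Since $\sum_i\|v_i\|^2\ge p/2$, at least $p/3$ of these vectors have $\|v_i\|^2\ge\frac14$. For each $i$ we have $\sum_j\langle v_i,v_j\rangle^2\le1$, so at most $64$ indices $j$ satisfy $\langle v_i,v_j\rangle\ge\frac18$. Greedy selection therefore gives at least $p/192$ vectors at pairwise distance at least $\frac12$.

For large $p$, Sudakov's minoration gives $\mathbb E\|P_Eg\|_\infty\ge c'\sqrt{\log p}$. By (F1), the variable $\|P_Eg\|_\infty$ has variance at most $1$, so its median is at least $c'\sqrt{\log p}-1$.

If $\mathbb P(m+\sigma P_Eg\in K)\ge\frac34$, then (F5) shows that this median is at most $a/\sigma$. Hence $\sigma^2\le C_A/\log k$ for large $k$, where $C_A$ depends only on $A$. ∎
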